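# WEAK COMPONENTS AND THE SELECTION BOUNDARY OF SPLINE SCAD IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small a component of an additive model can be if spline SCAD is still to select the right variables. We consider a fixed number $d\ge3$ of covariates with density bounded away from zero and infinity, Gaussian errors, and components of smoothness $\beta$. If the covariates are pairwise independent, the answer is the minimax selection rate $n^{-2\beta/(4\beta+1)}$. Otherwise, however slight the dependence, it is the slower estimation rate $n^{-\beta/(2\beta+1)}$. The lower bound holds for every deterministic knot number in the usual range, and simultaneously for all tuning parameters and all stationary points. It also covers the group lasso, the group MCP with fixed concavity, and the adaptive group lasso with least squares weights. The reason is that these methods reduce to screening rules when all components are weak. For weak dependence, undersmoothed splines and deterministic tuning, we find the exact boundary. For SCAD parameter $3\le a\le8$, it is $\sqrt3/2$ times that of the group lasso.

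*Key words and phrases:* Group lasso, irrepresentable condition, marginal screening, maximal correlation, minimax testing rate, SCAD.

## 1. Introduction

Xue (2009) proposed to select variables in an additive model by applying the SCAD penalty of Fan and Li (2001) to the empirical norm of each spline component. She showed that the method, called spline SCAD, has a local minimizer that selects consistently when the regression function is fixed. We study components that shrink with the sample size $n$.

The question has a feature that is absent from linear models. With $J$ spline coefficients, a component is estimated with error of order $(J/n)^{1/2}$, but it can be detected when its norm exceeds the order $J^{1/4}n^{-1/2}$. The two scales separate as $J$ grows. We ask which of them governs spline SCAD.

Selection theory for penalized additive and grouped regression includes Bach (2008), Ravikumar, Lafferty, Liu and Wasserman (2009), Huang, Horowitz and Wei (2010), and Lounici, Pontil, van de Geer and Tsybakov (2011). These works give sufficient conditions under which the components are fixed or at least as large as the estimation error. The smaller scale comes from testing (Ingster (1993)), and is known to govern selection in Gaussian sequence models (Ingster and Stepanova (2014); Butucea, Mammen, Ndaoud and Tsybakov (2023)).

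Two works are closest to ours. Kolar, Lafferty and Wasserman (2011) showed that the group lasso attains the fourth-root scale in the normal means model, where the groups are orthogonal. Wahl (2014) attained it in additive models with dependent covariates, by an exhaustive search over models of known size. One might therefore expect spline SCAD to attain it under dependence, since in linear models SCAD needs no incoherence condition (Loh and Wainwright (2017)).

We show that it does not. Noise forces the tuning parameter up to the estimation scale. A component below that scale is barely fitted even when it is selected, so it stays in the residual and makes correlated covariates look relevant. With at least three covariates, a single dependent pair is enough to cost a power of $n$, under any choice of the tuning parameter. Under weak dependence we also compute the exact boundary. It is governed by the irrepresentable constant of the lasso (Zhao and Yu (2006)).

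That shrinkage leaves a residual which causes false selections was emphasized for the lasso by Su, Bogdan and Candès (2017). Ji and Jin (2012) showed that penalized selectors can have suboptimal Hamming error in linear models. We also use the near orthogonality of the noise in different additive components, which underlies the tests of Fan and Jiang (2005). To our knowledge, the reduction to screening, the change of rate and the exact boundary are new.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 works out an example. All proofs are in the Appendix.

## 2. The Model

We observe $n$ independent copies of $(\mathbf X,Y)$, where $d$ is fixed and

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\sum_{l=1}^d\alpha_l(x_l),\qquad E\alpha_l(X_l)=0. \tag{2.1}$$

An intercept would change nothing below. Let $S_0=\{l:\alpha_l\ne0\}$, and write $\|\cdot\|$ and $\|\cdot\|_n$ for the theoretical and empirical $L_2$ norms. We assume the following.

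**(A1)** $\mathbf X$ has a fixed density on $[0,1]^d$ with values in $[c_1,c_2]\subset(0,\infty)$.

**(A2)** $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$.

Fix an integer $\beta\ge1$ and $L>0$. Let $\mathcal F(\delta)$ be the set of $m$ such that $\|\alpha_l^{(j)}\|_\infty\le L$ for all $l$ and $0\le j\le\beta$, and $\|\alpha_l\|\ge\delta$ for $l\in S_0$. The set $S_0$ is arbitrary and may be empty.

Let $H_l$ be the space of centered square integrable functions of $X_l$, and let $\Pi_lf=E(f\mid X_l)-Ef$ be the projection onto it. For $l\neq k$, the maximal correlation of $X_l$ and $X_k$ is $\rho_{lk}=\|\Pi_l\Pi_k\|$. Put $\rho=\max_{l\ne k}\rho_{lk}$. Then $\rho=0$ exactly when the covariates are pairwise independent.

On $H=\bigoplus_lH_l$, define $(Gf)_l=\sum_k\Pi_lf_k$ and $|f|=\max_l\|f_l\|$. Comparing variances with those under the uniform law gives, as in Stone (1985),

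$$\Big\|\sum_lf_l\Big\|^2\ge\frac{c_1}{c_2}\sum_l\|f_l\|^2 .$$

Hence $\rho<1$ and $M=G^{-1}$ is bounded. For $l\ne k$, the operator $\Pi_l\Pi_k$ has a bounded kernel, so it is Hilbert–Schmidt.

## 3. Penalized Polynomial Spline Estimation

### 3.1. The estimators

Let $V_l$ be the space of empirically centered splines in $x_l$, of degree $p\ge\beta-1$, with $N$ equally spaced interior knots. Its dimension is $J=N+p$.

**(A3)** $J$ is deterministic, $J\to\infty$, and $\gamma_n=(J\log n/n)^{1/2}\to0$.

Define the estimation and detection scales by

$$\tau_n^2=\sigma^2J/n,\qquad \omega_n^2=\tau_n^2\,(J^{-1/2}+\gamma_n).$$

Thus $\omega_n/\tau_n\to0$, and $\omega_n\asymp J^{1/4}n^{-1/2}$ when $J^2\log n\le n$.

Let $\tilde\alpha=(\tilde\alpha_1,\dots,\tilde\alpha_d)$ be the unpenalized least squares fit, and fix $q\ge0$. For $g_l\in V_l$, we consider the criterion

$$\frac12\Big\|Y-\sum_lg_l\Big\|_n^2+\sum_lp_{\lambda_l}(\|g_l\|_n),\qquad \lambda_l=\lambda\|\tilde\alpha_l\|_n^{-q}. \tag{3.1}$$

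**(A4)** $p_\lambda$ is continuously differentiable on $[0,\infty)$, and $(\lambda-x/a_0)_+\le p_\lambda'(x)\le\lambda$, where $a_0>1$ is fixed.

Spline SCAD has $q=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>2$. It satisfies (A4) with $a_0=2$. The assumption also covers the MCP (Zhang (2010)) with parameter at least $a_0$, and the group lasso $p_\lambda(x)=\lambda x$ (Yuan and Lin (2006)). The last penalty with $q>0$ gives the adaptive group lasso with least squares weights.

### 3.2. Stationary points

Let $P_l$ be the empirical projection onto $V_l$, and let $R=Y-\sum_lg_l$. We call $g$ *stationary* if

$$P_lR=p'_{\lambda_l}(\|g_l\|_n)\frac{g_l}{\|g_l\|_n}\ \text{ when } g_l\ne0,\qquad \|P_lR\|_n\le\lambda_l\ \text{ when } g_l=0 .$$

Every local minimizer of (3.1) is stationary. The selected set is $\hat S=\{l:g_l\ne0\}$.

Put $z_l=g_l+P_lR$. Then $g_l=w_lz_l$ with $w_l\in[0,1]$, where $w_l=0$ if $g_l=0$. For $l\in\hat S$ we have $\|z_l\|_n=\|g_l\|_n+p'_{\lambda_l}(\|g_l\|_n)$. Therefore (A4) gives

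$$l\in\hat S\iff\|z_l\|_n>\lambda_l,\qquad w_l\le\frac{a_0}{a_0-1}\Big(1-\frac{\lambda_l}{\|z_l\|_n}\Big)_+,\qquad (1-w_l)\|z_l\|_n\le\lambda_l. \tag{3.2}$$

We call (3.1) *consistent over* $\mathcal F(\delta_n)$ if the probability that every stationary point has $\hat S=S_0$ tends to one, uniformly over $\mathcal F(\delta_n)$.

## 4. Asymptotic Properties

Assumptions (A1)–(A3) are in force throughout. We first record what an unrestricted selector can do. This benchmark is of a familiar kind, and we include it to have it in the present model.

**Proposition 1.** *Let $J\asymp n^{2/(4\beta+1)}$. If $\delta_nn^{2\beta/(4\beta+1)}\to\infty$, the selector $\{l:\|\tilde\alpha_l\|_n>\lambda_n\}$ is uniformly consistent over $\mathcal F(\delta_n)$ for a suitable $\lambda_n$. If $\delta_nn^{2\beta/(4\beta+1)}$ is bounded, no selector is uniformly consistent.*

Thus dependence does not affect the minimax rate. The next theorem describes what (3.1) does between the two scales. For an additive function $f=\sum_lf_l$, define the scores

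$$\mathcal T_j(f)=\|\Pi_jf\|^2+q\|f_j\|^2 .$$

**Theorem 1.** *Let $f_1\in H_1,\dots,f_d\in H_d$ be fixed and $\beta$ times continuously differentiable, with $\mathcal T_k(f)>\mathcal T_l(f)$. There is $c>0$ such that the following holds if $m=A_nf$, $A_n/\omega_n\to\infty$ and $A_n\le c\tau_n$. With probability tending to one, for every $\lambda>0$ and every penalty satisfying (A4), every stationary point that selects $X_l$ also selects $X_k$.*

For $q=0$, the score is the population criterion of marginal screening (Fan, Feng and Song (2011)). In this range, spline SCAD orders the variables without adjusting any of them for the others. Every dependent design with $d\ge3$ admits a function for which this order is wrong, which leads to our main result.

**Theorem 2.**

*(i) Let $d\ge3$ and $\rho>0$. There is $c>0$ such that, for every sequence $J$ satisfying (A3), there are $m_n\in\mathcal F(cn^{-\beta/(2\beta+1)})$ with $|S_0|=2$ and the following property. With probability tending to one, no stationary point has $\hat S=S_0$, for any $\lambda>0$ and any penalty satisfying (A4).*

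*If $J_0\asymp n^{1/(2\beta+1)}$ and $C_0>1$ is fixed, then $c$ and $m_n$ can be chosen so that this holds simultaneously for all $J\in[J_0,C_0J_0]$.*

*(ii) For any $\rho$, spline SCAD with $\lambda=3\tau_n$ and a suitable $J\asymp n^{1/(2\beta+1)}$ is consistent over $\mathcal F(Cn^{-\beta/(2\beta+1)})$, for a large enough constant $C$.*

*(iii) Let $\rho=0$, $q=0$, $J\asymp n^{2/(4\beta+1)}$ and $\delta_nn^{2\beta/(4\beta+1)}\to\infty$. For a suitable $\lambda_n$, (3.1) is consistent over $\mathcal F(\delta_n)$ for any penalty satisfying (A4).*

- **Remark 1:** Part (i) allows $\lambda$ and the stationary point to be chosen with knowledge of $S_0$. For $\beta=p+1$, its second assertion covers the joint cross-validation of $(N,\lambda)$ over the range of $N$ used by Xue (2009). The positive results use $\sigma$, $\beta$ and the signal level, so they describe the best possible tuning.
- **Remark 2:** For $q=0$, a stationary point supported on $\{1,2\}$ is also stationary for the problem with $X_1,X_2,X_3$ alone. Hence (i) holds for any growing number of covariates, provided that three of them have a fixed law satisfying (A1) and are not pairwise independent.

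We now find the constant. Write $G_{l,-l}$ and $G_{-l,-l}$ for the blocks of $G$, where $-l$ denotes all indices but $l$. Put $K_l=G_{l,-l}G_{-l,-l}^{-1}$ and

$$\kappa=\max_l\sup_{|f|\le1}\|K_lf_{-l}\|,\qquad \Gamma=\max_l\sup\{\|(Mf)_l\|:\ \|f_l\|\le\kappa,\ |f_{-l}|\le1\}.$$

The number $\kappa$ is the irrepresentable constant of the group lasso, maximized over the directions of the components.

**Theorem 3.** *Let $d\ge2$, $q=0$, $J^{-\beta}=o(\tau_n)$ and $0<\max_l\sum_{k\ne l}\rho_{lk}\le1/3$. Put $\theta=3/4$ for SCAD with $3\le a\le8$, and $\theta=1$ for the group lasso. Define*

$$\Delta=\Gamma\Big(\frac{\theta}{1-\kappa^2}\Big)^{1/2}. \tag{4.1}$$

*(i) If $D>\Delta$, there is a constant $t$ such that (3.1) with $\lambda=t\tau_n$ is consistent over $\mathcal F(D\tau_n)$.*

*(ii) If $0<D<\Delta$, then for every deterministic sequence $\lambda_n$ there are $m_n\in\mathcal F(D\tau_n)$ under which, with probability tending to one, no stationary point has $\hat S=S_0$.*

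- **Remark 3:** The SCAD boundary is the same for all $a\in[3,8]$, including the customary $a=3.7$. In (i) one can take $t^2$ slightly above $1+\theta\kappa^2/(1-\kappa^2)$. We do not determine the constant under stronger dependence. Nor do our results cover penalties that also involve a roughness norm.

## 5. An Example

Let $\phi(x)=\sqrt2\cos(\pi x)$ and $0<\rho\le1/3$. Give $(X_1,X_2,X_3)$ the density $1+\rho\phi(x_1)\phi(x_3)$, so that $X_2$ is independent of the other two covariates. Take

$$m(\mathbf x)=A_n\{\phi(x_1)+\tfrac{\rho}{2}\phi(x_2)\}.$$

For $q=0$, the three scores are $1$, $\rho^2/4$ and $\rho^2$. Suppose that $J\asymp n^{2/(4\beta+1)}$ and $\omega_n\ll A_n\ll\tau_n$. By Theorem 1, with probability tending to one, every spline SCAD fit that contains $X_2$ also contains the irrelevant $X_3$. By Proposition 1, thresholding the unpenalized norms finds the correct model.

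Here $\kappa=\rho$, so the irrepresentable condition holds with a wide margin. Also $\Gamma=2\rho/(1-\rho^2)$, and (4.1) gives

$$\Delta_{\rm SCAD}=\frac{\sqrt3\,\rho}{(1-\rho^2)^{3/2}},\qquad \Delta_{\rm lasso}=\frac{2\rho}{(1-\rho^2)^{3/2}}.$$

At $\rho=0.3$ these are about $0.60$ and $0.69$. The same formulas hold for any two covariates satisfying (A1) with maximal correlation $\rho\in(0,1/3]$.

## Appendix

We drop the subscript $n$ from $\tau,\omega,\gamma$, and take $n$ large. The constants $c,C$ do not depend on $n$, $J$, $\lambda$ or $m\in\mathcal F(0)$.

On $V=\bigoplus_lV_l$, put $|f|_n=\max_l\|f_l\|_n$ and $(\hat Gf)_l=\sum_kP_lf_k$. Let $\mathbf Py=(P_1y,\dots,P_dy)$, $\hat M=\hat G^{-1}$ and $\alpha^*=\hat M\mathbf Pm$. Thus $\alpha^*$ is the least squares fit to the noiseless responses. A bar denotes theoretical centering, $\bar f=f-Ef$, applied componentwise.

**Lemma A.1.** *The following hold on an event $\Omega_J$ that depends only on the covariates and has probability at least $1-Cn^{-2}$.*

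*(a) $\|\bar f\|=\{1+O(\gamma)\}\|f\|_n$ for $f\in V_l$, and the eigenvalues of $\hat G$ lie in $[c,d]$.*

*(b) For $f\in V$, both $|\overline{\hat Gf}-G\bar f|$ and $|\overline{\hat Mf}-M\bar f|$ are $o(1)|f|_n$, with a deterministic $o(1)$. If $\rho=0$, then $\|\hat G-I\|\le C\gamma$.*

*(c) $\operatorname{tr}(P_lP_k)\le C(1+J\gamma^2)$ for $l\ne k$.*

*(d) For $m\in\mathcal F(0)$ there is $\alpha^\circ\in V$, vanishing outside $S_0$, with $|\alpha^*-\alpha^\circ|_n+|\bar\alpha^\circ-\alpha|\le CJ^{-\beta}$.*

**Proof.** Let $\{\varphi_i\}$ be a theoretically orthonormal basis of the additive splines with intercept. A univariate spline satisfies $\|f\|_\infty^2\le CJ\int f^2$, so (A1) gives $\sum_i\varphi_i^2\le CJ$. By the matrix Chernoff bound (Tropp (2012, Theorem 1.1)), the empirical Gram matrix of this basis is within $u\le1$ of the identity in operator norm, except with probability $2(dJ+1)\exp\{-nu^2/(CJ)\}$.

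Take $u=C\gamma$, and call the resulting event $\Omega_J$. On it, $|Ef|\le C\gamma\|f\|_n$ for $f\in V_k$, and hence

$$|\langle f,g\rangle_n-\langle\bar f,\bar g\rangle|\le C\gamma\|f\|_n\|g\|_n,\qquad f\in V_k,\ g\in V_l .$$

This gives (a). Let $\Pi_l^J$ be the theoretical projection onto the centered splines in $x_l$. Taking inner products with $\bar g$, $g\in V_l$, gives

$$\|\overline{P_lf}-\Pi_l^J\bar f\|\le C\gamma\|f\|_n,\qquad f\in V_k. \tag{A.1}$$

For $l\ne k$, the operator $\Pi_l\Pi_k$ is compact and $\Pi_l^J\to\Pi_l$ strongly. Therefore $\|(\Pi_l-\Pi_l^J)\Pi_k\|\to0$, which proves (b) for $\hat G$. Applying that statement to $\hat Mf$ proves it for $\hat M$. If $\rho=0$, then $\Pi_l^J\bar f=0$ in (A.1) for $l\ne k$.

For (c), sum $\|P_lf_j\|_n^2$ over an empirically orthonormal basis of $V_k$. By (A.1), the sum is at most $C\|\Pi_l\Pi_k\|_{\rm HS}^2+CJ\gamma^2$.

For (d), take splines within $CJ^{-\beta}$ of the nonzero $\alpha_l$ in supremum norm (de Boor (2001, Chapter XII)), and center them empirically. Then $m-\sum_l\alpha_l^\circ$ is uniformly within $CJ^{-\beta}$ of a constant, and $\mathbf P$ annihilates constants. ∎

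For $w\in[0,1]^d$, let $W$ multiply the $l$th component by $w_l$, and put $\mathcal A_w=I+(\hat G-I)W$. Define

$$z=\mathcal A_w^{-1}\mathbf PY,\qquad \zeta=\mathcal A_w^{-1}\mathbf Pm,\qquad s=(I-W)\zeta .$$

At a stationary point $\hat GWz+(I-W)z=\mathbf PY$, so this $z$ agrees with that of Section 3.2. For $w=(1,\dots,1)$ we have $z=\tilde\alpha$ and $\zeta=\alpha^*$.

The next lemma shows that noise adds nearly the same amount to every $\|z_l\|_n^2$, uniformly in $w$.

**Lemma A.2.** *Let $1\le x\le J$ and $\eta=\tau\{(x/J)^{1/2}+\gamma\}$. For each $m$, there is a subevent of $\Omega_J$ of probability at least $1-Cn^{-2}-Ce^{-x}$ on which, for all $w$ and $l$,*

$$\|\mathcal A_w^{-1}\|\le C,\qquad \zeta=\alpha^*-(\hat M-I)s,\qquad \|z_l-\zeta_l\|_n\le\tau+C\eta, \tag{A.2}$$

$$\big|\|z_l\|_n^2-\tau^2-\|\zeta_l\|_n^2\big|\le C\eta\,(\tau+\|\zeta_l\|_n+|s|_n). \tag{A.3}$$

*At a stationary point with $q=0$, moreover, $|s|_n\le\lambda+C\tau$.*

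**Proof.** Suppose $\mathcal A_wf=h$, and use the direct sum inner product on $V$. Then

$$\langle Wf,h\rangle=\langle Wf,(I-W)f\rangle+\langle Wf,\hat GWf\rangle\ge c\|Wf\|^2 .$$

So $\|Wf\|\le C\|h\|$, and $f=h-(\hat G-I)Wf$ gives $\|f\|\le C\|h\|$. The identity for $\zeta$ follows from $\hat GW\zeta+s=\hat G\alpha^*$.

Condition on the covariates and put $e=\mathbf P\varepsilon$. With conditional probability at least $1-Ce^{-x}$, for all $l\ne k$,

$$\big|\|e_l\|_n^2-\tau^2\big|\le4\eta\tau,\qquad \|P_kP_l\varepsilon\|_n\le C\eta,\qquad |\langle e_l,\alpha_l^*\rangle_n|\le C\eta\|\alpha_l^*\|_n .$$

The first bound follows from $P(|\chi^2_J-J|>2\sqrt{Jx}+2x)\le2e^{-x}$ (Laurent and Massart (2000)). The second follows from Gaussian concentration of the norm, since $E\|P_kP_l\varepsilon\|_n^2=\sigma^2\operatorname{tr}(P_lP_k)/n\le C\eta^2$. The third is a Gaussian tail bound.

Now $z-\zeta=e-\mathcal A_w^{-1}(\hat G-I)We$. The components of $(\hat G-I)We$ are sums of terms $w_kP_lP_k\varepsilon$ with $k\ne l$. Hence $|z-\zeta-e|_n\le C\eta$. This completes (A.2), and reduces (A.3) to a bound on $\langle e_l,\zeta_l\rangle_n$.

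Since $\hat M-I=-(\hat G-I)\hat M$, we have $\zeta_l=\alpha_l^*+\sum_{k\ne l}P_l(\hat Ms)_k$. Thus

$$\langle e_l,\zeta_l\rangle_n=\langle e_l,\alpha_l^*\rangle_n+\sum_{k\ne l}\langle P_kP_l\varepsilon,(\hat Ms)_k\rangle_n=O\{\eta(\|\alpha_l^*\|_n+|s|_n)\}.$$

As $\|\alpha_l^*\|_n\le\|\zeta_l\|_n+C|s|_n$, (A.3) follows. The last claim follows from (3.2) and (A.2). ∎

From now on we work on this event, with $x\to\infty$ and $x=o(J)$. In particular, $\eta=o(\tau)$.

**Lemma A.3.** *Suppose $B=|\mathbf Pm|_n\le\tau$, and put $T_j=\|P_jm\|_n^2+q\|\alpha_j^*\|_n^2$. If a stationary point, for any $\lambda$ and any penalty satisfying (A4), selects $l$ but not $k$, then*

$$T_k-T_l\le C(B^4/\tau^2+\eta\tau).$$

**Proof.** Put $u=B^2/\tau^2$. By (A.2), $|\zeta|_n$, $|s|_n$ and $|\alpha^*|_n$ are at most $CB$. Apply (A.3) both to $z$ and to $\tilde\alpha$, and take logarithms:

$$L_j:=\log\frac{\|z_j\|_n^2\|\tilde\alpha_j\|_n^{2q}}{\tau^{2+2q}}=\frac{\|\zeta_j\|_n^2+q\|\alpha_j^*\|_n^2}{\tau^2}+O(u^2+\eta/\tau).$$

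By (3.2), $j$ is selected exactly when $L_j>\ell=\log(\lambda^2/\tau^{2+2q})$. Since $k$ is not selected, $\ell\ge L_k$. Hence every selected $j$ satisfies

$$w_j\le C\log(\|z_j\|_n/\lambda_j)\le C(L_j-L_k)\le C(u+\eta/\tau).$$

The other $w_j$ vanish. From $\zeta=\mathbf Pm-(\hat G-I)W\zeta$ we get $\|\zeta_j-P_jm\|_n\le CB(u+\eta/\tau)$. Therefore $L_j=T_j/\tau^2+O(u^2+\eta/\tau)$ for all $j$. The inequality $L_l>L_k$ gives the result. ∎

**Proof of Theorem 1.** By Lemma A.1(a), (b) and (d), $T_j/A_n^2\to\mathcal T_j(f)$ and $B\le CA_n$ on $\Omega_J$. Let $x\to\infty$ so slowly that $\eta\tau\le\sqrt x\,\omega^2=o(A_n^2)$. The bound in Lemma A.3 is then at most $\{Cc^2+o(1)\}A_n^2$. For small $c$, this is less than $T_k-T_l$. ∎

**Proof of Theorem 2(i).** Relabel the covariates so that $\rho_{13}=\rho$. By compactness there is a unit vector $f_1\in H_1$ with $\|\Pi_3f_1\|=\rho$. For $0<u<1$, put $f_2=-u\Pi_2f_1$ and $f=f_1+f_2$. Then

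$$\mathcal T_2(f)\le\rho^2\{(1-u)^2+qu^2\},\qquad \mathcal T_3(f)\ge\rho^2(1-u\rho)^2 .$$

Since $\rho<1$, we have $\mathcal T_3(f)>\mathcal T_2(f)$ for small $u$. The scores are continuous in $(f_1,f_2)$, so we may perturb $f_1$ and $f_2$ to be smooth and nonzero while keeping this inequality.

Under $m=c\tau f$, Theorem 1 excludes $\hat S=\{1,2\}$. To handle small $J$ as well, we add components that the splines cannot see.

Let $Q=2(dJ+1)$, and let $\phi_1,\dots,\phi_Q$ be rescaled copies of a smooth bump of height one, supported on consecutive intervals of length $1/Q$. For $l=1,2$, consider the vectors $\xi\in[-1,1]^Q$ such that $\sum_j\xi_j\phi_j(X_l)$ is theoretically orthogonal to all additive splines, constants included. They form a polytope defined by at most $Q/2$ linear equations. An extreme point therefore has at least $Q/2$ coordinates equal to $\pm1$.

For such a point, put $h_l=c'Q^{-\beta}\sum_j\xi_j\phi_j$, with $c'$ so small that the derivatives of orders $0,\dots,\beta$ are bounded by $L/2$. Then $h_l\in H_l$ and $\|h_l\|\asymp J^{-\beta}$. Choose its sign so that $\langle h_l,f_l\rangle\ge0$, and set

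$$\alpha_l=c\tau f_l+h_l,\qquad l=1,2 .$$

These functions satisfy the smoothness bound for large $n$. Their norms are at least a constant times $\tau+J^{-\beta}$, and hence at least a constant times $n^{-\beta/(2\beta+1)}$, whatever $J$ is.

By orthogonality, $E\sum_i\langle\varphi_i,h_l\rangle_n^2\le(dJ+1)\|h_l\|_\infty^2/n$. So $|\mathbf Ph_l|_n=O_p(J^{-\beta}\tau)=o_p(\tau)$. Adding $h_1+h_2$ thus changes $B$ by $o_p(\tau)$ and each $T_j$ by $o_p(\tau^2)$. Lemma A.3 again excludes $\hat S=\{1,2\}$.

For the second assertion, take $m=c\tau_0f$, where $\tau_0^2=\sigma^2J_0/n$, and take $x=2\log n$. The events of Lemma A.2 hold for all $J\in[J_0,C_0J_0]$ with probability at least $1-C/n$. Uniformly in this range, $\tau\ge\tau_0$, $\eta\tau=o(\tau_0^2)$ and $T_j/(c\tau_0)^2\to\mathcal T_j(f)$. So Lemma A.3 applies to all these $J$ at once. ∎

**Proof of Theorem 2(ii).** We have $|s|_n\le C\tau$, so $|z-\alpha^*|_n\le C\tau$ by (A.2). If the constant in the signal bound is large, Lemma A.1(d) gives $\|z_l\|_n>a\lambda$ for $l\in S_0$. For SCAD, this forces $w_l=1$.

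Consequently $\mathcal A_w\alpha^\circ=\hat G\alpha^\circ$, and $\zeta-\alpha^\circ=\mathcal A_w^{-1}\hat G(\alpha^*-\alpha^\circ)$. For $l\notin S_0$, this yields $\|z_l\|_n\le C_1J^{-\beta}+\tau+o(\tau)$. Choose $J\asymp n^{1/(2\beta+1)}$ with $C_1J^{-\beta}\le\tau$. Then $\|z_l\|_n<3\tau$, so $l$ is not selected. ∎

**Proof of Theorem 2(iii) and Proposition 1.** For $J\asymp n^{2/(4\beta+1)}$, we have $\omega\asymp J^{-\beta}\asymp n^{-2\beta/(4\beta+1)}$ and $\gamma\tau=O(\omega)$. Choose $\mu\le\tau$ with $\omega\ll\mu\ll\delta_n$, and put $\lambda^2=\tau^2+\mu^2$. Let $x\to\infty$ so slowly that $\eta\tau=o(\mu^2)$.

In Theorem 2(iii), $|s|_n\le C\tau$ and $\|\hat M-I\|\le C\gamma$, so $|\zeta-\alpha^*|_n\le C\omega$. In Proposition 1, $s=0$ and $\zeta=\alpha^*$. In both cases, Lemma A.1 gives $\|\zeta_l\|_n\le C\omega$ for $l\notin S_0$, and $\|\zeta_l\|_n\ge\delta_n/2$ for $l\in S_0$. By (A.3), $\|z_l\|_n^2\le\tau^2+o(\mu^2)$ for $l\notin S_0$, and $\|z_l\|_n^2\ge\tau^2+\delta_n^2/8$ for $l\in S_0$. This proves both positive statements.

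The negative statement follows by Ingster's mixture argument. Take $Q\asymp n^{2/(4\beta+1)}$ smooth functions $\phi_j\in H_1$ of height and norm of orders $Q^{-\beta}$ and $Q^{-\beta-1/2}$, supported on disjoint intervals of length $1/Q$. Each can be centered by combining two bumps. If the constant in $Q$ is small, all the sums $\sum_j\pm\phi_j$ can be made to lie in $\mathcal F(\delta_n)$.

Mix over independent uniform signs. Given the covariates, the likelihood ratio with respect to $m=0$ has second moment

$$\prod_j\cosh(n\|\phi_j\|_n^2/\sigma^2)\le\exp\Big\{\sum_jn^2\|\phi_j\|_n^4/(2\sigma^4)\Big\}.$$

The exponent has expectation $O(n^2Q^{-4\beta-1})=O(1)$. By the Cauchy–Schwarz inequality, if $P(\hat S\ne\emptyset)\to0$ under $m=0$, the same holds under the mixture. ∎

For Theorem 3, we reduce the problem to a deterministic equation. Put

$$\chi_t(y)=\min\{y,\ t,\ (at-y)_+/(a-2)\}$$

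for SCAD, and $\chi_t(y)=\min(y,t)$ for the group lasso. For $v\in H_l$, let $y(v)=(1+\|v\|^2)^{1/2}$ and $\psi(v)=\chi_t(y(v))\,v/y(v)$. For $v\in H$, apply $\psi$ componentwise and define

$$\Phi(v)=v+(M-I)\psi(v).$$

**Lemma A.4.** *Under the assumptions of Theorem 3, $\Phi$ is a bijection of $H$, and its inverse is 2-Lipschitz in $|\cdot|$. Suppose $\lambda/\tau\to t<\infty$, and let $v=\Phi^{-1}(\alpha/\tau)$. Then $\|z_l\|_n/\{\tau y(v_l)\}\to1$ in probability, uniformly over stationary points and over $m\in\mathcal F(0)$.*

**Proof.** In the norm $|\cdot|$, the operator $G-I$ has norm at most $1/3$. So $M-I$ has norm at most $1/2$.

As $a\ge3$, the function $\chi_t$ is 1-Lipschitz, and $0\le\chi_t(y)\le y$. The radial map with profile $\chi_t$ on $H_l\oplus\mathbb R$ is therefore 1-Lipschitz. Since $\psi(v)$ is the first coordinate of its value at $(v,1)$, so is $\psi$. The contraction principle gives the first claim.

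Put $\hat v=\bar\zeta/\tau$ and $\hat y_l=\|z_l\|_n/\tau$. Since $|s|_n\le C\tau$, (A.3) and Lemma A.1(a) give $\hat y_l/y(\hat v_l)\to1$. Solving the stationarity equation for the two penalties gives $(1-w_l)\hat y_l=\chi_{\lambda/\tau}(\hat y_l)$.

The function $\chi_t(y)$ is bounded by $t$, Lipschitz in $(t,y)$, and constant for large $y$. Hence, uniformly,

$$\bar s_l/\tau=(1-w_l)\hat v_l=\psi(\hat v_l)+o(1).$$

Insert this in the identity of (A.2), and use Lemma A.1(b), (d) with $J^{-\beta}=o(\tau)$. We obtain $\Phi(\hat v)=\alpha/\tau+o(1)$. Thus $|\hat v-v|\to0$, and the claim follows. ∎

**Proof of Theorem 3.** *Preliminaries.* For $t\ge1$, put $\nu=(t^2-1)^{1/2}$ and $b=(\nu^2+\theta)^{1/2}$. By Lemma A.4 and (3.2), with probability tending to one, $l$ is selected if $\|v_l\|$ exceeds $\nu$ by a fixed margin. It is omitted if $\|v_l\|$ is below $\nu$ by a fixed margin.

We have $\|\psi(v)\|=\chi_t(y)(1-y^{-2})^{1/2}$ with $y=y(v)$. This gives three facts.

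1. $\psi(v)=v$ if $\|v\|\le\nu$.
2. $\|\psi(v)\|\ge\nu$ if $\nu\le\|v\|\le2b$.
3. $\sup_v\|\psi(v)\|=b$, and the supremum is approached within $\{\|v\|\ge2b\}$.

For the group lasso they are immediate. For SCAD, $\|\psi(v)\|$ increases up to $y=2t$, where $\|v\|=2b$ and $\|\psi(v)\|=b$. On $(2t,at)$, its logarithmic derivative is $\{y(y^2-1)\}^{-1}-(at-y)^{-1}$. This is negative, because $y(y^2-1)>6t\ge(a-2)t$.

The dependence assumption gives $0<\kappa\le1/2$ and $\Gamma\le\kappa+1/2\le1$. The ratio $\nu/b$ increases with $t$. Let $t^*$ be the point at which it equals $\kappa$, so that $b^2=\theta/(1-\kappa^2)$ there. Define

$$\Gamma(t)=\max_l\sup\{\|(Mr)_l\|:\ \|r_l\|\le\nu,\ |r_{-l}|\le b\}.$$

This function is continuous and nondecreasing, and $\Gamma(t^*)=\Delta$.

Let $f=\Phi(v)$, $r=\psi(v)$ and $u=v-r$. Then $G(f-u)=r$. If $f_l=0$, eliminating the other coordinates of $f-u$ gives

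$$v_l=K_lr_{-l}+K_lG_{-l,l}u_l. \tag{A.4}$$

*Part (i).* Choose $t>t^*$ with $\Gamma(t)<D$, so that $\kappa b<\nu$. Take $f=\alpha/\tau$.

Suppose $f_l=0$. The vectors $r_l$ and $u_l$ are nonnegative multiples of $v_l$, and $\|K_lG_{-l,l}\|\le\kappa/3\le1/6$. So (A.4) gives $\|r_l\|+\frac56\|u_l\|\le\kappa b$. Hence $\|v_l\|\le2b$ and $\|r_l\|<\nu$. Facts 2 and 1 then give $\|v_l\|=\|r_l\|\le\kappa b<\nu$, so $l$ is omitted.

Suppose $\|f_l\|\ge D$, and put $\epsilon=(\|v_l\|-\nu)_+$. Let $r'$ be $r$ with its $l$th entry replaced by the point nearest to $v_l$ in the ball of radius $\nu$. By Fact 1 and the Lipschitz bounds, $\|f_l-(Mr')_l\|\le3\epsilon/2$. Thus $D\le\Gamma(t)+3\epsilon/2$. So $\epsilon$ is bounded away from zero, and $l$ is selected.

*Part (ii).* We show that the infimum over $\mathcal F(D\tau)$ of the probability of success tends to zero. By passing to subsequences, we may assume $\lambda_n/\tau\to t\in[0,\infty]$.

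If $t<1$, take $m=0$. Lemma A.4 shows that every variable is selected.

If $t=\infty$, take $m=\tau f_1$ with $f_1\in H_1$ smooth and $\|f_1\|=D$. Then $|z|_n\le C\tau$ by (A.2), so no variable is selected.

For $1\le t<\infty$, note first that $\|v_k\|\ge2b$ implies

$$\|\Phi(v)_k\|\ge\tfrac32b\ge\tfrac32\theta^{1/2}>(4\theta/3)^{1/2}\ge\Delta>D. \tag{A.5}$$

By convexity, the suprema defining $\kappa$ and $\Gamma(t)$ are unchanged if the coordinates other than $l$ are restricted to the corresponding spheres.

If $1\le t<t^*$, then $\nu<\kappa b$. By Fact 3, we can choose $l$ and $v_k$, $k\ne l$, with $\|v_k\|\ge2b$ and $\|K_l\psi(v_{-l})\|>\nu$. The equation $\Phi(v)_l=0$ has a solution $v_l$ by the contraction principle. If $\|v_l\|\le\nu$, then $u_l=0$, and (A.4) gives a contradiction. So $f=\Phi(v)$ has $f_l=0$ and $\|v_l\|>\nu$, which produces a false inclusion.

If $t^*\le t<\infty$, then $\Gamma(t)>D$ and $\nu>0$. Choose $l$ and $v$ with $\|v_l\|<\nu$, with $\|v_k\|\ge2b$ for $k\ne l$, and with $\|(M\psi(v))_l\|>D$. Then $f=\Phi(v)$ has $f_l=(M\psi(v))_l$ by Fact 1. So $\|f_l\|>D$ and $\|v_l\|<\nu$, which produces a false omission.

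In both cases, (A.5) shows that the other components of $f$ have norm greater than $D$. Since $\Phi^{-1}$ is continuous, we may replace the nonzero components by smooth centered functions while keeping all the strict inequalities. Then $m=\tau\sum_kf_k$ lies in $\mathcal F(D\tau)$ for large $n$, and Lemma A.4 completes the proof. ∎
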